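# Supervised Distributed Computing: Optimal Worst-Case Round Complexity at Linear Work under a Majority of Adversarial Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised distributed computing, where a reliable supervisor schedules an acyclic task graph with $n$ tasks, depth $D$ and degree at most $d$ on untrusted workers. Task outputs can be verified, and a sampled worker is adversarial with probability at most a constant $\beta<1$. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann showed that $O(D\log d\log\log n+\log n)$ rounds suffice with $n(1+o(1))$ expected task executions by honest workers.

We show that, with $O(n)$ expected executions and tasks treated as black boxes, the worst-case round complexity over all graphs of size $n$ and depth $D$ is
$$\Theta\bigl(D\,(1+\log^* n-\log^* D)\bigr).$$
This is $O(D)$ whenever $D$ is at least a fixed iterated logarithm of $n$. Our algorithm lets a worker handle several tasks and poll other workers one at a time within a round. It uses $O(nd)$ expected messages, including those of the supervisor. It performs $n(1+o(1))$ expected executions if the degree bound $d$ is chosen to grow, however slowly.

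For workers that handle only one task, we obtain $O(D\log^* n+\log\log n)$ rounds while matching or improving every other bound of the earlier theorem. This is worst-case optimal for such workers when $\log\log n\le D\le\sqrt n$. The lower bounds use graphs of large degree.

## 1 Introduction

A master that distributes tasks among untrusted workers has to check their results, and this limits the size of the computations it can handle. Supervised distributed computing [2] removes this bottleneck. The workers exchange and verify the data themselves, and a supervisor only decides who works on what and who talks to whom.

Augustine et al. [1] showed that this is possible even if most workers are adversarial. Their goals include a runtime proportional to the depth of the task graph and a total work proportional to its size. Their solution meets the second goal, but misses the first by a factor of $\log d\log\log n$ and an additive $\log n$. We determine for which sizes and depths both goals can be met on all task graphs, and what the best runtime is otherwise. We first describe the model and earlier work.

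### 1.1 Supervised Distributed Computing Paradigm

There are a *supervisor*, a *source* and a *target*, all reliable, and a collection of *workers*. The supervisor knows a directed acyclic *task graph* $G=(V,E)$ with $n=|V|$. A task needs the outputs of all its predecessors. *Initial* tasks have no predecessors and get their input from the source. *Final* tasks have no successors, and their outputs must reach the target.

The depth $D(v)$ is the number of tasks on a longest path ending in $v$, and $D=\max_v D(v)$. We let $d$, with $2\le d\le n$, be any upper bound on the in- and outdegrees. The graph need not be leveled.

We write $\log^* x$ for the number of applications of $\log=\log_2$ that bring $x$ to at most $1$. "W.h.p." means with probability at least $1-n^{-c}$, for an arbitrary fixed integer $c\ge1$. Hidden constants depend on $\beta$ and $c$, and $n$ is sufficiently large.

#### 1.1.1 Worker Sampling and Adversarial Model

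The supervisor obtains workers from a black-box sampler. Whatever happened before, a new worker is honest with probability at least $\alpha=1-\beta$, for a known constant $\beta<1$. In the upper bounds we assume w.l.o.g. that $\beta\ge1/2$.

One adversary controls all other workers. It sees the past and present state of the system, but not future random choices. As in [2], an honest worker stays as long as the supervisor needs it, so it may be given several tasks. The algorithm of [1] gives each sampled worker one task. We call this the *single-task* setting and treat it separately.

#### 1.1.2 Task Executions

Time proceeds in synchronous rounds. In a round, a worker takes part in a constant number of message exchanges and executes at most one task. An output computed in one round can be used in executions from the next round on. Only workers execute tasks. As in [1], honest workers and the target can verify the outputs they receive. To *hold* an output always means to hold a correct one.

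Our main algorithm also uses *polling*: within a round, a receiver asks several workers one after another and stops at the first correct answer. A worker makes $O(d)$ polls per round. Polling only saves messages. If a receiver instead asks each group of workers at once, our bounds on the total communication and on the target grow by a factor $O(\log d)$.

#### 1.1.3 Efficiency and Robustness Goals

The target must obtain all final outputs w.h.p. We measure the number of rounds, the *work* (the number of executions by honest workers), and the number of messages. A message carries one input, one output, or a constant number of identifiers. We count every message the protocol permits, including those sent or requested by adversarial workers. Other messages are discarded unread, as in [1]. The message count therefore also bounds verifications, assignments and introductions.

## 2 Related Work

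Augustine, Scheideler and Werthmann [2] introduced the paradigm. They used rollbacks and a delay sequence argument to obtain $O(D+\log n)$ rounds for $\beta=O(d^{-2-\epsilon})$. The work closest to ours is [1], which tolerates every constant $\beta<1$ by pipelining $\Theta(\log n)$ workers per task. We adopt its rule that a worker looks for an existing output before computing one. Like both papers, we explain delays by witnesses along paths of $G$.

Executing independent tasks on crash-prone processors is the Do-All problem of Dwork, Halpern and Waarts [6]. Chlebus and Kowalski [3] obtained $O(n\log^* n)$ work against an adversary that selects a constant fraction of crash-prone processors in advance. Fischer and Gelles [7] recently gave a deterministic $O(\log n)$-round algorithm for $n$ tasks on $n$ processors, a constant fraction of which may crash. These results do not face false reports of missing data.

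Giving the unfinished items exponentially more resources in each round is a standard source of $\log^*$ bounds; see Gil, Matias and Vishkin [8]. Lenzen and Wattenhofer [10] use it for parallel load balancing, where they also prove a $\log^*$ lower bound and a trade-off of the form $\log^* n-\log^* l$. Our upper and lower bounds use recurrences of this kind.

Three further ideas have precedents. Charging failures to a bounded number of membership changes resembles player elimination [9]. Limiting false accusations by making them costly for the accuser appears in Clulow and Moore [4]. The recursion behind our witness paths is a one-sided relative of the one in Lipschitz percolation [5].

### 2.1 Our Contributions

We give two algorithms for every constant $\beta<1$. The table omits $O(\cdot)$ in its first five rows, and $\varepsilon=O(\min\{\log d,\log^* n\}^{-1/2})$.

| | [1] | Theorem 12 | Theorem 7 |
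|---|---|---|---|
| Rounds | $D\log d\log\log n+\log n$ | $D\log^* n+\log\log n$ | $D(1+\log^* n-\log^* D)$ |
| All messages | $nd\log n\log d\log\log n$ | $nd\log n\,(\log d+\log\log n)$ | $nd$ (expected) |
| Messages of one worker | $d\log d\log\log n$ | $d(\log d+\log\log n)$ | $d\,\mathrm{polylog}\,n$ (w.h.p.) |
| Source, per initial task | $\log n$ | $\log n$ | $\log n$ |
| Target, per final task | $\log n$ | $\log n$ | $1$ (expected) |
| Expected work | $1+o(1)$ per task | $1+o(1)$ per task | $(1+\varepsilon)n$ in total |
| Setting | single-task | single-task | several tasks, polling |

Theorem 7 is our main result. Its runtime is $O(D+\log^{(k)}n)$ for every fixed $k$, where $\log^{(k)}$ is the $k$-fold logarithm. It needs $O(d)$ messages per task on average. In exchange, it allows a larger load on an individual worker than [1], and it bounds the work only in total. Theorem 12 makes neither concession.

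Theorem 13 gives lower bounds for black-box tasks and linear work, on graphs of degree about $n/D$. It shows that the runtime of Theorem 7 is optimal as a function of $n$ and $D$. It also shows that single-task algorithms need $\Omega(D\log^* n)$ rounds when $D\le\sqrt n$. Reusing workers is therefore necessary for a runtime of $O(D)$ on these graphs.

## 3 Handling an Adversarial Majority in Optimal Time

We start from the straw man algorithm of [1]. It processes one depth per round and assigns $s$ new workers to each task. Each of them receives the outputs of all workers of all predecessors (or the input from the source) and executes the task if it can. Workers of final tasks send their outputs to the target. A final task succeeds if it and all its ancestors receive an honest worker. The cost per task is at most $s$ executions and $O(ds^2)$ messages, which we can afford only on a small part of $G$.

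To save this cost, we must react to reports of missing outputs. With an adversarial majority, the supervisor cannot tell which reports are true. We therefore give each worker a fixed allowance of costly actions. This bounds the cost of false reports, and we show that the honest workers keep enough of their allowance to make the true ones.

The algorithm has three parts. *Teams* execute almost all tasks, about once each. *Cells* store the outputs and repair local failures. A *cleanup* runs the straw man algorithm on whatever the target still lacks.

### 3.1 Algorithm Description

Increasing $d$ if necessary, we assume that it exceeds a sufficiently large constant depending on $\beta$. Set
$$\theta=d^{10},\qquad K=\left\lceil \tfrac4\alpha\ln(4\theta^3)\right\rceil,\qquad J=\lceil\log_d n\rceil+1,\qquad A=\lceil16/\alpha\rceil .$$
Then $K=\Theta(\log d)$, $KJ=O(\log n)$, and $(1-\alpha/4)^K\le p:=\theta^{-3}/4$.

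We give each initial task a private predecessor of depth $0$, whose output is the input of that initial task. These *input tasks* do not belong to $V$.

The *main phase* consists of *steps* $0,1,\dots,3D$, each lasting one round. For $1\le\ell\le D$, a *team pass* for depth $\ell$ is inserted immediately before step $2\ell$.

**Cells.** For $1\le j\le J$, the supervisor samples a *pool* $P_j$ of $\lceil n/(K^2j^5)\rceil$ workers. Each pool worker has one *token*, which the supervisor lets it spend once.

Each task $v$ has potential cells $(v,1),\dots,(v,J)$, which are opened in this order. A cell of an input task has $K$ seats. When it is opened, they are filled with new workers, who receive the input from the source. For $v\in V$, cell $(v,j)$ has $jK$ seats. When it is opened, they are filled by independent uniform draws from $P_j$.

Cell $(v,1)$ is opened in step $2D(v)$. If $v$ has fewer than $J$ open cells, one further cell is opened in step $t+1$ whenever one of the following holds at the end of step $t$.

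- **(O1)** A token was spent in a cell of $v$ in step $t$.
- **(O2)** A token was spent in step $t$ in a cell $(w,j)$ of a successor $w$ of $v$, and $v$ has at most $j$ open cells.
- **(O3)** The task $v$ is final and has an open cell, and the target lacks its output.

For $v\in V$, the following happens in the step in which $(v,j)$ is opened.

1. Each member is sent the output of $v$ by all members of earlier cells of $v$ that hold it. For $j=1$, the senders are instead the workers of the team of $v$, defined below.
2. A member that does not hold the output spends its token, if it still has it. A worker with several such seats in this step uses the one drawn first. The spender is sent the output of each predecessor $u$ by all its holders in cells $(u,i)$, $i\le j$, opened in earlier steps. If it obtains all inputs, it executes $v$.
3. Each member that now holds the output sends it to all members of $(v,1),\dots,(v,j)$.
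4. If $v$ is final and the target lacks its output, the target polls the members of $(v,1),\dots,(v,j)$ in order.

**Teams.** Set
$$R=\min\{K,\,D+\log^* n\},\qquad Q=\lceil n/R\rceil,\qquad M=K^3,\qquad b=\lfloor\alpha M/4\rfloor .$$
Sort $V$ by depth and deal the tasks cyclically into $Q$ *columns*. A column has at most $R$ tasks. If there are $n_\ell$ tasks of depth $\ell$, it has at most $\lceil n_\ell/Q\rceil$ of them. Divide the columns into $\lceil Q/b\rceil=O(n/(MR))$ groups of at most $b$ columns. Each group gets its own team.

Let $y_1=\lceil\sqrt R\rceil$ and $y_{i+1}=\min\{2^{y_i},K\}$, and let $\lambda$ be the first index with $y_\lambda=K$. For $i\le\lambda$ put
$$N_i=\lceil My_1^2/y_i^2\rceil,\qquad H_i=\lceil 10N_iy_i/\alpha\rceil ,$$
and put $N_{\lambda+1}=1$. Note that $N_1=M$ and $K\le N_i\le M$ for $i\le\lambda$.

A team consists of newly sampled workers: a *core* of $M$ workers, and $H_i$ *helpers of stage* $i$ for each $i\le\lambda$. The $y_i$ at least double until they reach the cap, so $\sum_iH_i=O(M\sqrt R)$. Thus a team has $O(K^4)$ workers and at most $K^4$ tasks.

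To *fetch* for a task $v$, a worker polls, for each predecessor $u$, the members of $(u,1)$ in order until it obtains the output of $u$. The supervisor permits $Ad$ polls per fetch. If the fetch succeeds, the worker executes $v$.

A core worker can become permanently *attached* to one column. Initially none is attached. The pass for depth $\ell$ begins with $\lceil n_\ell/Q\rceil$ *core rounds*, each of which proceeds as follows.

1. Each column takes its next task of depth $\ell$, if there is one. The workers attached to the column fetch for this task and send the result to the whole core.
2. Each unattached core worker reports the columns that took a task whose output it did not receive.
3. The supervisor picks a maximal matching between unattached workers and the columns they reported. It attaches each matched worker to its column.

Then follow *helper rounds* $i=1,\dots,\lambda$. In helper round $i$, the core and the helpers of earlier stages send the outputs they hold for the team's tasks of depth $\ell$ to all helpers of stage $i$. Each such helper that has never volunteered goes through those of these tasks whose output it lacks, in a fixed order. For each one it tosses a coin with success probability $1/N_i$. At the first success it stops, *volunteers*, and fetches for that task. The supervisor lets each helper volunteer only once in the whole run.

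**Cleanup.** Let $x_1=\min\{D,cJ\}$ and $x_{i+1}=\min\{2^{x_i},cJ\}$. The main phase is followed by cleanup phases $i=1,2,\dots$, the last being the first with $x_i=cJ$. Let $U_i\subseteq V$ consist of the final tasks that the target lacks before phase $i$, together with their ancestors. Phase $i$ runs the straw man algorithm on $U_i$ with $s=Kx_i$.

### 3.2 Preliminaries for the Analysis

The adversary influences which cells are opened and which workers still have tokens. We first extract random variables whose distribution it cannot influence.

**Definition 1 (Needy Cells and Healthy Pools).** A cell of a task $v\in V$ is *needy* if, at the start of the step that opens it, no honest sender of action 1 holds the output of $v$. A pool worker becomes *marked* when it is drawn for a needy cell. A pool is *healthy* while at least an $\alpha/4$-fraction of its workers are honest and unmarked. The run is *healthy through step $t$* if all draws in steps up to $t$ are made from healthy pools.

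Honest workers spend tokens only in needy cells. So if a seat is filled with an honest, unmarked worker, that worker either holds the output after action 1 or spends its token in this seat.

Suppose an event has probability at least $z$, given the past. Using an auxiliary coin, we can define a *bit* that equals $1$ with conditional probability exactly $z$, and only if the event occurs. We define the following variables.

- Each team worker has a bit with $z=\alpha$, for the event that it is honest.
- Each seat of an input task has a bit with $z=\alpha/4$, for the event that its worker is honest.
- Each other seat has a bit with $z=\alpha/4$, for the event that its worker is honest and was unmarked before the draw. If the pool is not healthy, this bit is an independent coin with the same bias.
- Call a task *$i$-missing*, for $1\le i\le\lambda+1$, if no honest worker in the core or in stages below $i$ of its team holds its output after the core rounds and the first $i-1$ helper rounds of its pass. Number the $i$-missing tasks of a team in the order in which helpers consider them. An honest helper $h$ of stage $i$ tosses coins only for such tasks. For $k\le N_i$, let $\xi(h,k)$ be its coin for the $k$-th one.

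Variables that the run never generates, including the coins of adversarial helpers, are drawn independently afterwards with the stated biases.

**Observation 2 (Independence).** *Under every adversarial strategy, all these bits and coins are mutually independent.*

Indeed, the identity of the next variable is determined before its value is generated, and this value has the prescribed distribution given the past. Fix a desired value for every variable. The product, over the variables generated so far, of the indicator of the desired value divided by its prescribed probability is then a martingale with mean $1$. Its final value gives the product formula.

**Definition 3 (Witness Paths).** A potential cell is *bad* if all its seats have bit $0$. For $v\in V$, let $g(v)$ be the largest index of a bad cell of $v$, or $0$ if there is none. For an input task, let $g(v)$ be the number of consecutive bad cells starting from $(v,1)$.

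A *witness path* of length $r\ge0$ from $v$ is a sequence $v=u_0,u_1,\dots,u_r$ in which each $u_{i+1}$ is a predecessor of $u_i$. Maximizing over these paths, put
$$\omega(v)=\max\sum_{i=1}^r\bigl(3g(u_i)-1\bigr),\qquad \Delta(v)=3g(v)+\omega(v).$$
If $g(v)<J$, the *anchor* of $v$ is the cell $(v,g(v)+1)$. We call $v$ *stored* once its anchor is open and all honest members of the anchor hold the output of $v$.

The anchor is not bad. Moreover, $\omega(v)\ge0$, and
$$\omega(v)\ge\Delta(u)-1\qquad\text{for every predecessor $u$ of $v$.}\tag{1}$$

**Definition 4 (Sound Teams).** Let $\pi(u)$ be the position of the first seat with bit $1$ in $(u,1)$, or $K$ if there is none. A task $v\in V$ is *smooth* if all its predecessors $u$ have $\Delta(u)=0$ and their values $\pi(u)$ sum to at most $Ad$.

An index $k\le N_i$ is *covered* in stage $i$ of a team if some helper $h$ of that stage has bit $1$ and the first success among $\xi(h,1),\dots,\xi(h,N_i)$ is at position $k$. A team is *lucky* if more than $b$ core workers have bit $1$ and, in each stage $i$, fewer than $N_{i+1}$ indices are uncovered. It is *sound* if it is lucky and all its tasks are smooth.

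The analysis rests on two deterministic statements, proved in Sections 3.3 and 3.4.

**Lemma 5 (Delay Bound).** *Suppose $\Delta(u)<J$ for all tasks $u$. If the anchor of $v$ is opened in step $a$, and the run is healthy through step $a+\omega(v)\le3D$, then $v$ is stored by the end of that step.*

**Lemma 6 (Success of Sound Teams).** *Suppose $\Delta(u)<J$ for all tasks $u$, and the run is healthy through step $2\ell-1$. Then, in a sound team, the output of each task of depth at most $\ell$ is held by an honest team worker at the end of its pass. Each such task is executed by at most one honest core worker.*

In Section 3.5, we show that the pools are likely to stay healthy and derive our main theorem.

**Theorem 7.** *Let $\beta<1$ be constant, and let $G$ be a task graph with $n$ tasks, depth $D$ and degree at most $d$. Suppose that outputs can be verified, workers may handle several tasks, and polling is allowed. Under every adversarial strategy, the algorithm ends within*
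$$O\bigl(D(1+\log^* n-\log^* D)\bigr)$$
*rounds, and the target obtains all final outputs w.h.p. The expected work is at most*
$$n\bigl(1+O(\min\{\log d,\log^* n\}^{-1/2})\bigr),$$
*and the expected number of messages is $O(nd)$. The source sends each input $O(\log n)$ times, and the target receives $O(1)$ expected messages per final task. W.h.p., each worker handles at most $d\,\mathrm{polylog}\,n$ messages.*

Since $d$ is only an upper bound, it may be increased to an arbitrarily slowly growing function of $n$. The work is then $n(1+o(1))$.

### 3.3 Delays in the Cells

*Proof of Lemma 5.* We use induction on depth. An input task is stored as soon as its anchor is opened. Let $v\in V$ and $z=a+\omega(v)$, and suppose that $v$ is not stored at the end of step $z$.

We claim that for $0\le k\le\omega(v)$, step $a+k$ opens the cell $(v,g(v)+1+k)$, and an honest member spends its token there. This index is at most $1+\Delta(v)\le J$ and exceeds $g(v)$, so the cell has a seat with bit $1$. Its worker is honest and was unmarked. If it held the output after action 1, action 3 would store $v$. Hence it spends its token, and for $k<\omega(v)$ rule (O1) opens the next cell. The claim follows by induction on $k$.

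Next, we show that each predecessor $u$ is stored by the end of step $z-1$.

*Case $g(u)=0$.* The anchor of $u$ is opened in step $2D(u)\le a-2$. By (1), $\omega(u)\le\omega(v)+1$. By the induction hypothesis, $u$ is stored by step $z-1$.

*Case $g(u)\ge1$.* By (1), $\omega(v)\ge\omega(u)+g(u)+1$. The task $u$ has an open cell after step $a$. The token spent at $v$ in step $a+k$ is spent in a cell of index at least $k+1$. So (O2) shows inductively that $u$ has at least $k+1$ open cells after step $a+k$, for all $k\le g(u)$. Its anchor is therefore opened by step $a+g(u)$, and $u$ is stored by step $a+g(u)+\omega(u)\le z-1$.

In both cases $g(u)\le\omega(v)$, so the index of the anchor of $u$ is at most that of the cell of $v$ opened in step $z$. Each anchor contains an honest worker. Thus the honest spender of step $z$ receives all inputs, executes $v$, and stores it in action 3. This is a contradiction. ∎

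### 3.4 Progress of the Teams

*Proof of Lemma 6.* Consider the run up to the end of the pass for depth $\ell$. Let $v$ be a task of the team processed in this period. Each predecessor $u$ has $\Delta(u)=0$. By Lemma 5, it is stored in step $2D(u)$, with anchor $(u,1)$. An honest worker therefore obtains the output of $u$ within $\pi(u)$ polls. As $v$ is smooth, every honest fetch for $v$ succeeds.

Once a column has an honest attached worker, no honest worker reports it again. A column gains at most one worker per round, so it never has two honest attached workers. This proves the second statement.

The core has more than $b$ honest workers, so some honest worker $w$ is never attached. By maximality of the matchings, a column gains a worker whenever $w$ reports it. There are at most $M$ attachments. Hence $w$ misses at most $M$ outputs, and at most $N_1=M$ tasks are $1$-missing.

Suppose that at most $N_i$ tasks are $i$-missing. Consider the $k$-th of them, and suppose that $k$ is covered by a helper $h$. This helper is honest and has not volunteered earlier, because $\xi(h,1),\dots,\xi(h,k-1)$ are failures. So it either holds the output already, or volunteers and computes it. The task is thus not $(i+1)$-missing.

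Every $(i+1)$-missing task is $i$-missing, so fewer than $N_{i+1}$ tasks are $(i+1)$-missing. Since $N_{\lambda+1}=1$, no task is $(\lambda+1)$-missing. ∎

**Lemma 8 (Probability of an Unlucky Team).** *Each team is unlucky with probability at most $1/\theta$, independently of the other teams.*

*Proof.* Independence follows from Observation 2. By a Chernoff bound, the condition on the core fails with probability at most $e^{-\alpha M/4}\le p$.

A helper of stage $i$ covers a given index with probability at least $\alpha/(eN_i)$, and it covers at most one index. A given set of $m=N_{i+1}$ indices is therefore entirely uncovered with probability at most
$$\exp\bigl(-\alpha H_im/(eN_i)\bigr)\le e^{-3.6y_im}.$$
For $i<\lambda$ we have $N_i/m\le4^{y_i}$ and $m\ge K$. A union bound over the at most $(eN_i/m)^m$ sets gives
$$\bigl(e\cdot4^{y_i}e^{-3.6y_i}\bigr)^m\le2^{-K}.$$
For $i=\lambda$ it gives $K^3e^{-3.6K}\le2^{-K}$. Finally, $\lambda\le K$ and $K\ge24\ln\theta$, so $p+\lambda2^{-K}\le1/\theta$. ∎

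### 3.5 Correctness and Work Bound

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** At least an $\alpha/2$-fraction of each pool is honest.
- **(E2)** All tasks $v$ satisfy $\Delta(v)<J$.
- **(E3)** For $2\le j\le J$, at most $n/(K^4j^6)$ tasks of $V$ satisfy $\Delta(v)\ge j-1$.
- **(E4)** At most $n/K^8$ teams are unsound.

**Lemma 9 (Number of Witnesses).** *For every task $v$ and integer $k\ge1$, we have $\Pr[\Delta(v)\ge k]\le4\theta^{-k}$. Moreover, $\Pr[\mathcal E]\ge1-n^{-1/3}$.*

*Proof.* The values $g(v)$ are independent, and $\Pr[g(v)\ge j]\le2p^j$ for $j\ge1$. Thus
$$\mathbb E\bigl[\theta^{3g(v)}\bigr]\le1+2\sum_{j\ge1}4^{-j}\le2 .$$
Let $B(v,r,k)$ be the event that some witness path of length $r$ from $v$ satisfies $3\sum_{i=0}^rg(u_i)\ge r+k$. There are at most $d^r$ paths of this length, so Markov's inequality gives
$$\Pr[B(v,r,k)]\le d^r2^{r+1}\theta^{-r-k}\le2\theta^{-k}d^{-8r}.$$
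If $\Delta(v)\ge k$, then $B(v,r,k)$ holds for some $r\ge0$. Summing over $r$ proves the first statement. It also shows that (E2) fails with probability $O(n^{-9})$. Condition (E1) holds w.h.p. by a Chernoff bound, as every pool has size at least $n/\mathrm{polylog}\,n$.

The sum of $\pi(u)$ over the predecessors of $v$ exceeds $Ad$ with probability at most
$$\Pr[\mathrm{Bin}(Ad,\alpha/4)<d]\le e^{-d}\le1/\theta .$$
Enlarge $B(v,1,0)$ to include this event. If $v$ is not smooth, then $B(v,r,0)$ now holds for some $r\ge1$. Indeed, a path showing $\Delta(u)\ge1$ for a predecessor $u$ can be prefixed by $v$.

For $k\ge1$, let $X_k$ count the events $B(v,r,k)$ that occur, over $v\in V$ and $r\ge0$. Define $X_0$ in the same way, but with $r\ge1$. Then $\mathbb E[X_k]\le4n\theta^{-k}$ for $k\ge1$, and $\mathbb E[X_0]\le4nd^{-8}$.

Each counted event $B(v,r,k)$ has probability at most $3d^{-8r}$. It depends only on bits of tasks within undirected distance $r$ of $v$. So it is independent of all but at most $(r+1)(2d+1)^{2r}$ of the events $B(v',r',k)$ with $r'\le r$. Consequently,
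$$\mathrm{Var}[X_k]\le2n\sum_{r\ge0}3d^{-8r}(r+1)(2d+1)^{2r}=O(n).$$
By Lemma 8, the number of unlucky teams has mean at most $n/\theta$ and variance at most $n$. By Chebyshev's inequality, with probability $1-O(J/\sqrt n)$, neither this number nor any of $X_0,\dots,X_{J-1}$ exceeds its mean by more than $n^{3/4}$. As $d$ and $n$ are large and $K,J=O(\log n)$,
$$4n\theta^{-(j-1)}+n^{3/4}\le\frac n{K^4j^6}\quad(2\le j\le J),\qquad 5nd^{-8}+2n^{3/4}\le\frac n{K^8}.$$
These inequalities give (E3) and (E4). ∎

The next lemma shows that false reports cannot drain the tokens of the honest workers.

**Lemma 10 (Healthy Pools).** *On $\mathcal E$, the run is healthy through step $3D$. Furthermore, the target obtains the output of a final task $v$ by step $2D(v)+\Delta(v)$, provided this is at most $3D$.*

*Proof.* Suppose that the run is healthy through step $t-1$, and consider a needy cell $(v,j)$ opened in a step $t'\le t$.

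If $j=1$, the team of $v$ is unsound by Lemma 6. By (E4), this applies to at most $n/K^4$ tasks.

If $j\ge2$, then $\Delta(v)\ge j-1$. Otherwise $j\ge g(v)+\omega(v)+2$. A task opens at most one cell per step, so its anchor would have been opened by step $t'-\omega(v)-1$. By Lemma 5, $v$ would be stored before step $t'$, and $(v,j)$ would not be needy.

By (E3), for every $j$ there are thus at most $n/(K^4j^6)$ needy cells of index $j$ up to and including step $t$. They mark at most
$$jK\cdot\frac n{K^4j^6}\le\frac{|P_j|}K\le\frac\alpha4|P_j|$$
workers of $P_j$. By (E1), the run is healthy through step $t$. The first statement follows by induction.

As long as the target lacks the output of a final task $v$, rule (O3) opens a cell of $v$ in every step, up to index $J$. So, unless the target succeeds earlier, the anchor is opened in step $2D(v)+g(v)$. By Lemma 5, $v$ is stored at most $\omega(v)$ steps later, and the target obtains the output in action 4. ∎

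**Lemma 11 (Cleanup).** *After the cleanup, the target holds all final outputs w.h.p. For every $v\in V$,*
$$\sum_i\Pr[v\in U_i]\,(Kx_i)^2=O(1/K).$$

*Proof.* In phase $i$, a task of $U_i$ gets no honest worker with probability at most $\beta^{Kx_i}\le d^{-30x_i}$. In the last phase this is at most $n^{-30c}$, and a union bound proves the first statement.

A task has at most $d^D$ descendants and at most $d^D$ ancestors in $V$, counting itself. On $\mathcal E$, Lemma 10 shows that $v\in U_1$ requires a final descendant $w$ with $\Delta(w)>D$. By Lemma 9,
$$\Pr[v\in U_1]\le n^{-1/3}+4d^{-9D}.$$
Since $Kx_1=O(\log n)$ and $x_1\le D$, the first term of the sum is $O(1/K)$.

If phase $i+1$ exists, then $x_i\ge D$. Also, $v\in U_{i+1}$ requires that some ancestor of a final descendant of $v$ belonged to $U_i$ and got no honest worker. Hence $\Pr[v\in U_{i+1}]\le d^{2D-30x_i}\le d^{-28x_i}$. The remaining terms sum to at most $\sum_iK^24^{x_i}d^{-28x_i}=O(1/K)$. ∎

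*Proof of Theorem 7.* Correctness is part of Lemma 11.

**Rounds.** Let $\Lambda=1+\log^* n-\log^* D$. The main phase takes
$$3D+1+\sum_{\ell=1}^D\bigl(\lceil n_\ell/Q\rceil+\lambda\bigr)\le R+(\lambda+4)D+1$$
rounds, and $R\le D+\log^* n=O(D\Lambda)$. Each application of $y\mapsto2^y$ increases $\log^* y$ by one. If $R=K$, then $\lambda\le2$. Otherwise $y_1\ge\sqrt D$, so $\log^* y_1\ge\log^* D-2$, and $K\le n$ gives $\lambda=O(\Lambda)$. For the same reason, there are $O(\Lambda)$ cleanup phases, each of $O(D)$ rounds.

**Work.** There are $O(n/(MR))$ teams. The core of a team makes at most $MR$ fetches, and its helpers make $O(M\sqrt R)$. So all cores together always perform $O(n)$ executions, and all helpers perform $O(n/\sqrt R)$.

On $\mathcal E$, Lemmas 6 and 10 show that honest core workers of sound teams perform at most $n$ executions. By (E4), those of unsound teams perform at most $n/K^4$. The complement of $\mathcal E$ adds $O(n^{2/3})$ core executions in expectation.

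An execution in a cell uses a token, and there are $O(n/K^2)$ tokens. The cleanup adds $O(n/K)$ expected executions by Lemma 11. The total is $n(1+O(1/\sqrt R))$, and $R\ge\min\{\log d,\log^* n\}$.

**Messages.** Introductions add a constant factor to the following counts. Sampling the teams and pools costs $O(n)$. The $O(n)$ fetches cost $O(nd)$. All other team communication, together with filling the first cells and their actions 1 and 3, costs $O(K^8)=O(d)$ per task.

Filling a cell of index $j\ge2$ and performing actions 1 and 3 costs $O(K^2j^3)$. A token of $P_j$ causes $O(dKj^2)$ messages in action 2. Through (O1) and (O2), it opens at most $d+1$ cells, each of index at most $j+1$. Even if all tokens are spent, they cost only
$$\sum_{j=1}^J|P_j|\cdot O(dK^2j^3)=O\Bigl(nd\sum_jj^{-2}\Bigr)=O(nd).$$

It remains to count the target's polls and the cells opened by (O3) for a final task $v$. Suppose $\mathcal E$ holds. If $\Delta(v)=0$, the target makes at most $\pi(v)$ polls and (O3) does not apply. Here $\mathbb E[\pi(v)]\le4/\alpha$. If $\Delta(v)=k\ge1$, Lemma 10 shows that the target polls in at most $k+1$ steps, during which $v$ has at most $k+1$ open cells. The cost is then $O(K^2k^4)$. Outside $\mathcal E$, it is $O(K^2J^4)$. By Lemma 9, the expected cost is $O(1)$.

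By Lemma 11, the cleanup costs $O(nd)$ expected messages, of which $O(1)$ per final task go to the target. The source sends each input at most $KJ+K\sum_ix_i=O(\log n)$ times.

**Individual load.** A team worker, a cleanup worker, or a single seat accounts for at most $d\,\mathrm{polylog}\,n$ messages. This is because teams and cells have polylogarithmic size, a team has at most $K^4$ tasks, and a task has at most $J$ cells and $2d$ neighbors. There are at most $njK$ draws from $P_j$, and each hits a given worker with probability at most $K^2j^5/n$. By a Chernoff bound, every pool worker has at most $\mathrm{polylog}\,n$ seats w.h.p. ∎

## 4 Conclusion

For verifiable black-box tasks and any constant $0<\beta<1$, we determined the worst-case number of rounds needed at linear work, as a function of the size and depth of the task graph. The lower bound uses only crashes. Thus a Byzantine majority costs only a constant factor more time than a small constant fraction of crashing workers.

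Several questions remain open. Our lower bound uses large degrees, so graphs of small depth and bounded degree may admit faster algorithms. We do not know whether $O(nd)$ messages can be combined with the individual load of Theorem 12, or reduced to $O(|V|+|E|)$. We also did not improve the $O(\log n)$ transmissions per input by the source.

## A Single-Task Bound and Infeasibility Results

We first improve the theorem of [1] in its own setting and then prove the lower bounds. Parameters are local to each subsection.

### A.1 Improved Bound for Single-Task Workers

**Theorem 12.** *Let $\beta<1$ be constant, and suppose that outputs can be verified. There is a single-task algorithm without polling that ends within $O(D\log^* n+\log\log n)$ rounds and succeeds w.h.p. Each task is executed by at most $1+o(1)$ honest workers in expectation. Each worker handles $O(d(\log d+\log\log n))$ messages. The source and target handle $O(\log n)$ messages per initial and final task, respectively. The supervisor makes $O(n\log n)$ assignments and $O(nd\log n\,(\log d+\log\log n))$ introductions.*

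*Proof.* Put $q=(d\log n)^{-10}$ and $K=\lceil(16/\alpha)\ln(1/q)\rceil$. Let $L\ge2$ be minimal with $q^{2^{L-1}}\le n^{-c-1}$. Each task $v$ gets cells $(v,1),\dots,(v,L)$, where $(v,j)$ consists of $s_j=2^{j-1}K$ new workers. Then $L=O(\log\log n)$, and a task has $O(\log n)$ workers.

**Schedule.** We divide the first cell into waves. Let $\rho=\log^* n$ and $m_i=i$ for $0\le i\le\rho$. Continue with $m_{i+1}=\min\{K,\lceil\beta^{-m_i/2}\rceil\}$ until $m_\mu=K$. Wave $i$ consists of members $m_{i-1}+1,\dots,m_i$. For large $m$, the map $m\mapsto\beta^{-m/2}$ increases $m$, and two applications exceed $2^m$. Hence $\mu=O(\log^* n)$.

Wave $i$ of $v$ is sampled and acts in round $(D(v)-1)(\mu+1)+i$. Cell $(v,j)$ with $j\ge2$ does so in round $D(v)(\mu+1)+j-2$. This gives the runtime.

A member of $(v,1)$ first asks all members of earlier waves for the output. A member of $(v,j)$ with $j\ge2$ instead asks $K$ *contacts* in $(v,j-1)$. If this fails, the member asks $K$ contacts in $(u,\min\{j+1,L\})$ for each predecessor $u$, or the source if $v$ is initial. It executes $v$ if it obtains all inputs. All workers it asks acted in earlier rounds. For a final task $v$, the members of $(v,L)$ send their outputs to the target.

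The supervisor draws all contacts of a member right after sampling it. Each contact is uniform among the members of the relevant cell that have been drawn fewer than $\lceil16(d+1)K/\alpha\rceil$ times. At most $2(d+1)Ks_j$ contacts lead into a cell of index $j$, so at most $\alpha s_j/8$ of its members are ever excluded. Each worker handles $O(dK)$ messages, and all communication bounds follow.

**Correctness.** Call a cell of index $j$ *full* if at least $\alpha s_j/4$ honest members hold the output after it has acted. A set of $K$ contacts into a full cell misses all honest holders with probability at most $(1-\alpha/8)^K\le q$.

So, given the past, with probability at least $\alpha(1-(d+1)q)\ge\alpha/2$, a new member is honest and each of its contact sets into a full cell contains an honest holder. As in Observation 2, represent these events by independent bits of bias $\alpha/2$. Call a cell of index $j$ *bad* if fewer than $\alpha s_j/4$ of its bits are $1$. By a Chernoff bound, this has probability at most
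$$e^{-\alpha s_j/16}\le q^{2^{j-1}}\le q^j .$$
If $(v,j)$ is not bad and $(u,\min\{j+1,L\})$ is full for all predecessors $u$, then $(v,j)$ is full. W.h.p., no cell of index $L$ is bad. All these cells are then full by induction on depth, and the target obtains all final outputs.

**Work.** Suppose $(v,j)$ is not full. Applying the last implication repeatedly, we find a backward path of some length $r\ge0$ from $v$ to a task whose cell of index $\min\{j+r,L\}$ is bad. Hence the probability that no cell of index $L$ is bad, but some cell of $v$ is not full, is at most $\sum_{j\ge1,r\ge0}d^rq^{j+r}\le4q$.

Let $\mathcal F$ be the event that all cells of $v$ and of its predecessors are full, and every contact set of a worker of $v$ contains an honest holder. It fails with probability $O(dq\log n)+n^{-c}=o(1/\log n)$. Its complement therefore contributes $o(1)$ expected executions of $v$.

On $\mathcal F$, only the first wave containing an honest member can contain honest executions. The first $\rho$ waves have one member each. Wave $i+1$ is the first with an honest member with probability at most $\beta^{m_i}$. The expected number of executions is thus at most
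$$1+\sum_{i=\rho}^{\mu-1}\beta^{m_i}m_{i+1}+o(1)\le1+2\sum_{m\ge\rho}\beta^{m/2}+o(1)=1+o(1).\qquad∎$$

### A.2 Infeasibility of Faster Algorithms

We treat tasks as *black boxes*: an output first becomes available when a worker executes the task on all its inputs. We place no limit on communication or on the number of sampled workers. The supervisor may even store and verify outputs.

**Theorem 13.** *Fix $0<\beta<1$ and $\sigma\ge1$, and let sampled workers be adversarial independently with probability $\beta$. For all $1\le D\le n$, there is a graph of $n$ black-box tasks, with depth $D$ and degree at most $\lceil n/D\rceil$, with the following property. For every algorithm whose expected work is at most $\sigma n$ under all adversaries, there is an adversary that only crashes workers and forces, with probability at least $2/3$,*

*(a) $\Omega(D(1+\log^* n-\log^* D))$ rounds;*

*(b) $\Omega(D\log^* n)$ rounds, if $D\le\sqrt n$ and each sampled worker performs at most one execution.*

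*The hidden constants depend only on $\beta$ and $\sigma$.*

*Proof.* Divide the tasks into $D$ levels of size $w=\lfloor n/D\rfloor$ or $\lceil n/D\rceil$, and join consecutive levels completely. Every task must be executed, and no task can be executed before the previous level is finished. So $D$ rounds are always necessary.

Let $\kappa=\log^* n-\log^* D$ in case (a), and $\kappa=\log^* n$ in case (b). We may assume that $\kappa$ exceeds a large constant. Then $n$ is large and $D\le\sqrt n$ in both cases. Put $k=\lfloor\kappa/4\rfloor$ and $T=Dk$.

**The adversary.** Adversarial workers follow the protocol until they crash. In case (a), each one secretly picks one of its first $T$ rounds uniformly at random. It crashes in that round, just before tasks are executed. In case (b), it crashes when it is about to execute its task. Let $q=\beta/T$ in case (a), and $q=\beta$ in case (b).

An *attempt* occurs when a live worker holding all inputs is about to execute a task. The history reveals nothing about the type or crash time of a live worker except that it has survived. Given the history, the attempts of a round $t\le T$ are made by distinct workers and fail independently, each with probability at least $q$.

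Also, every attempt is made by an honest worker with conditional probability at least $\alpha$. So the expected number of attempts is at most $\sigma n/\alpha$. Let $C=16\sigma/\alpha$. By Markov's inequality and $n\le2wD$, with probability at least $3/4$ there are at most $CwD/2$ attempts. At least $D/2$ levels are then *light*, meaning that they receive at most $Cw$ attempts.

**Progress within a level.** Put $x_0=\max\{8,2C,1/q\}$ and $x_{i+1}=2^{2^{x_i}}$. In both cases $\log^* x_0\le\log^* n-\kappa+\log^*\kappa+O(1)$. Hence
$$\log^* x_k=\log^* x_0+2k\le\log^* n-2,$$
and so $x_k\le\log n$.

Call the lowest unfinished level *current*. Consider a round $t\le T$ whose current level has already been current for exactly $i<k$ rounds. Suppose this level has at least $w/x_i$ unfinished tasks and receives at most $Cw$ attempts in round $t$.

At least half of its unfinished tasks receive at most $2Cx_i\le x_i^2$ attempts. Each of these stays unfinished with probability at least $q^{x_i^2}\ge x_i^{-x_i^2}$, independently of the others. The expected number that stay unfinished is at least
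$$\frac{w}{2x_i^{x_i^2+1}}\ge\frac{2w}{x_{i+1}},$$
because $4x^{x^2+1}\le2^{2^x}$ for $x\ge8$. By a Chernoff bound, at least $w/x_{i+1}$ tasks stay unfinished, except with probability $\exp(-w/(4\log n))$. Since $w\ge\sqrt n/2$, with probability $1-o(1)$ no such exception occurs in the first $T$ rounds.

Both events hold together with probability at least $2/3$. Assume that they do, and that the computation ends within $T$ rounds. A level has at least $w$ unfinished tasks when it becomes current. By induction on $i$, each light level is current for more than $k$ rounds, so the computation takes more than $Dk/2$ rounds. If it does not end within $T$ rounds, the same bound holds trivially. Since $Dk/2=\Omega(D\kappa)$, both statements follow. ∎
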